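# Worst-Case Efficiency of Rational Blow-Ups for Learning Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** The learning coefficient of a singular model is a real log canonical threshold, and every branch of a blowing-up process gives an upper bound for it. Aoyagi proposed rational blow-ups to shorten such processes. We determine, up to absolute constants, the worst-case accuracy of a branch of prescribed length. We assume a positive prior and rational weights, and allow arbitrary analytic changes of coordinates between blow-ups. For real analytic functions of $d\ge2$ variables and $k\ge2$ blow-ups, the worst ratio of the best bound to the true value has order $D/\min\{k-1,1+\log D\}$, where $D=(d-1)^{1/(k-1)}$. In particular, for any fixed factor greater than one, order $\log d$ blow-ups are sufficient and, in the worst case, necessary. The lower bound comes from polynomial Kullback functions with one zero, and remains valid when each blow-up is replaced by an arbitrary monomial map.

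**Keywords:** learning coefficient; log canonical threshold; rational blow-up; Newton diagram; resolution of singularities

## 1. Introduction

Many learning models used in data analysis are singular, and their Bayesian behavior is not determined by the number of parameters. We first recall the quantity that replaces this number.

Let $p(x|w)$, $w\in\mathbb R^d$, be a model that contains the true density $q(x)$, and let the prior be smooth and positive near the true parameters. The Kullback function is

$$K(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx .$$

Under the analyticity and compactness conditions of Watanabe [1,2], the expected Bayesian generalization error for $n$ samples is $\lambda/n+o(1/n)$, where the learning coefficient $\lambda$ is the real log canonical threshold of $K$. The singular Bayesian information criterion [3] uses $\lambda$, or an upper bound for it, in model selection. The value $\lambda$ is obtained from the following theorem.

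**Theorem 1** (Desingularization [4]; see [2], Theorem 2.3). *Let $f\not\equiv0$ be real analytic near $w^*$, with $f(w^*)=0$. There is a proper analytic map $\mu$ from a manifold to a neighborhood of $w^*$ that is an isomorphism over $\{f\ne0\}$ and has the following property. Each point over $w^*$ is the origin of local coordinates in which $f\circ\mu=\prod u_i^{a_i}$ and $\det\mu'=\prod u_i^{h_i}$, up to nonvanishing factors.*

The threshold at $w^*$ is the least of the numbers $(h_i+1)/a_i$. A complete resolution is rarely available, so one often follows a short branch of a blowing-up process and obtains an upper bound. See [1,5,6] for neural networks and [7] for the use of Newton diagrams. Aoyagi [8] proposed rational blow-ups as a way of reducing the number of changes of coordinates, and applied them to Vandermonde matrix-type singularities with at most four hidden units. We ask how far this reduction can go.

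In two variables, the Newton diagram in suitable analytic coordinates gives the threshold, but this fails in three variables [9,10,11]. In higher dimensions, Greenblatt [12] and Collins, Greenleaf and Pramanik [11] obtain the threshold by inductive resolution algorithms. Over algebraically closed fields, Kawakita [13] showed that one weighted blow-up computes the minimal log discrepancy on a smooth surface. Ishii [14] showed that two suffice for general ideals on a smooth threefold, and conjectured that $d-1$ suffice in dimension $d$. These works concern exact computation, and do not estimate the loss when the number of steps is limited.

Let $\rho_k(d)$ be the worst ratio between the best bound from $k$ rational blow-ups and the true threshold (Definition 3). We prove that, for all $d\ge2$ and $k\ge2$,

$$\frac1{400}\,\frac DL\le\rho_k(d)\le e\,\frac DL,\qquad D=(d-1)^{1/(k-1)},\quad L=\min\{k-1,\ 1+\log D\}.\tag{1}$$

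Thus two, three and four blow-ups lose factors of order $d$, $d^{1/2}$ and $d^{1/3}$ in the worst case. The upper bound asserts that a good branch exists; it is not an algorithm for finding one. The charts of a rational blow-up need not be birational, so (1) does not address Ishii's conjecture.

Section 2 gives the definitions. Section 3 contains the tools for shortening a branch, and Section 4 gives the main results. Section 5 concludes the paper. The lower bound for our examples is proved in Appendix A.

## 2. Log Canonical Threshold

Let $f\not\equiv0$ be real analytic on a connected open set $U\subset\mathbb R^d$, and assume that $f$ has a zero. Throughout, $N=d-1\ge1$.

**Definition 1.** For a zero $w^*$ of $f$, let $\lambda_{w^*}(f)$ be the supremum of the numbers $c$ such that $|f|^{-c}$ is integrable near $w^*$. Set $\lambda(f)=\inf_{w^*}\lambda_{w^*}(f)$.

**Definition 2.** A *rational blow-up* with integer weights $\alpha_0\ge1$ and $\alpha_1,\dots,\alpha_N\ge0$ is the map

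$$g(s,u_1,\dots,u_N)=(s^{\alpha_0},s^{\alpha_1}u_1,\dots,s^{\alpha_N}u_N).$$

A *monomial map* is a map $\mathbb R^d\to\mathbb R^d$ whose components are monomials and whose matrix of exponents has nonzero determinant.

The first map is a chart of the process in [8], Theorem 4, for rational weights, written in a variable $s$ in which it is analytic. Monomial maps include all compositions of rational blow-ups along coordinate subspaces, and all charts of the toric modification of a Newton diagram.

**Definition 3.** A *chain of length $k$* is a germ, at a point of $\{s=0\}$, of a map to $U$ of the form

$$\pi=\phi_0\circ g_1\circ\phi_1\circ g_2\circ\dots\circ\phi_{k-1}\circ g_k ,$$

where the $g_i$ are rational blow-ups and the $\phi_i$ are germs of real analytic isomorphisms at arbitrary points. In a *monomial chain*, the $g_i$ may be any monomial maps. The *candidate* of $\pi$ is

$$c(\pi)=\frac{\operatorname{ord}_s\det\pi'+1}{\operatorname{ord}_s(f\circ\pi)}\in(0,\infty].$$

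Let $\lambda^{(k)}(f)$ be the infimum of $c(\pi)$ over all chains of length $k$, and let $\lambda^{(k)}_{\rm mon}(f)$ be the infimum over all monomial chains of length $k$. Define

$$\rho_k(d)=\sup\{\lambda^{(k)}(f)/\lambda(f):\ \lambda(f)>0\},$$

where $f$ and $U\subset\mathbb R^d$ vary.

The identity is a rational blow-up, so shorter chains are included.

**Lemma 1.** *We have $\lambda(f)\le\lambda^{(k)}_{\rm mon}(f)\le\lambda^{(k)}(f)$.*

**Proof.** Outside a null set, a monomial chain $\pi$ has fibers of bounded cardinality. Hence $|f\circ\pi|^{-c}|\det\pi'|$ is locally integrable for $0<c<\lambda(f)$. At a general point of $\{s=0\}$, this forces $c<c(\pi)$. The second inequality is clear. $\square$

## 3. Main Theorems

In this section, $\Psi(s,u)\in\mathbb R^N$ is analytic near a point of $\{s=0\}$, where $u\in\mathbb R^N$.

**Definition 4.** Let $0\le\beta_1\le\dots\le\beta_N$ be integers. We call $\Psi$ *triangular of type $\beta$* if, for each $j$:

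1. $\Psi_j$ depends only on $s,u_1,\dots,u_j$;
2. the vector $\partial\Psi/\partial u_j$ is divisible by $s^{\beta_j}$;
3. $s^{-\beta_j}\partial\Psi_j/\partial u_j$ does not vanish at the base point.

In this case $\operatorname{ord}_s\det(\partial\Psi/\partial u)=\sum\beta_j$. The $\beta_j$ are the exponents of the elementary divisors of the Jacobian matrix. Such exponents are familiar from [15,16].

**Theorem 2** (Triangular form). *Assume that $\det(\partial\Psi/\partial u)\not\equiv0$. Then $\Psi$ becomes triangular after moving the base point slightly in $\{s=0\}$, permuting the components of $\Psi$, and making an analytic change of coordinates that fixes $s$.*

**Proof.** Set $\beta_0=0$. Suppose that the three conditions hold for the indices less than $j$, and that $\partial\Psi/\partial u_l$ is divisible by $s^{\beta_{j-1}}$ for $l\ge j$.

Let $\beta_j$ be the least order in $s$ of the entries $\partial\Psi_i/\partial u_l$ with $i,l\ge j$. It is finite and at least $\beta_{j-1}$. After permutations, it is attained for $i=l=j$. Move the base point so that condition 3 holds for $j$, and translate it to the origin. The function

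$$s^{-\beta_j}\bigl(\Psi_j(s,u)-\Psi_j(s,u_1,\dots,u_{j-1},0,\dots,0)\bigr)$$

is analytic and can replace $u_j$ as a coordinate. Conditions 1 and 3 then hold for $j$.

This replacement alters each coordinate vector field by an analytic multiple of the old $\partial/\partial u_j$. That field annihilates $\Psi_1,\dots,\Psi_{j-1}$ and sends $\Psi$ to a multiple of $s^{\beta_j}$. Hence the earlier conditions persist, and $\partial\Psi/\partial u_l$ is divisible by $s^{\beta_j}$ for $l\ge j$. The claim follows by induction. $\square$

**Theorem 3** (Factorization). *Let $\Psi$ be triangular of type $\beta$, where $\beta$ takes $r$ distinct positive values. After a change of the source coordinates that fixes $s$, the map $(s,u)\mapsto(s,\Psi(s,u))$ is a chain of length $r$, or the identity if $r=0$.*

**Proof.** If $r=0$, the map is a local isomorphism. Otherwise, let $\beta_1=\dots=\beta_q=0<\beta_{q+1}$, where $q\ge0$, and take the base point to be the origin. The functions $s,\Psi_1,\dots,\Psi_q$ are coordinates on the space of $(s,u_1,\dots,u_q)$. For $j>q$, we can therefore write

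$$\Psi_j(s,u_1,\dots,u_q,0,\dots,0)=\chi_j(s,\Psi_1,\dots,\Psi_q)$$

with $\chi_j$ analytic. By condition 2,

$$\Psi_j=\chi_j(s,\Psi_1,\dots,\Psi_q)+s^{\beta_{q+1}}\tilde\Psi_j$$

with $\tilde\Psi_j$ analytic. Set $\tilde\Psi_j=\Psi_j$ for $j\le q$.

Then $(s,\Psi)$ is obtained from $(s,\tilde\Psi)$ by the rational blow-up with weights $(1,0,\dots,0,\beta_{q+1},\dots,\beta_{q+1})$, followed by the isomorphism that adds the $\chi_j$. The map $\tilde\Psi$ is triangular of type $(\max\{\beta_j-\beta_{q+1},0\})_j$, which takes $r-1$ distinct positive values. Induction completes the proof. $\square$

The next lemma reduces the number of distinct values. Its proof uses a randomly shifted geometric grid, a standard device in approximation algorithms [17].

**Lemma 2** (Rounding). *Let $k\ge2$, and let $D,L$ be as in (1). For integers $0\le\beta_1\le\dots\le\beta_N$, there is a nondecreasing sequence of integers $\beta_j'\ge\beta_j$ that takes at most $k-1$ values and satisfies*

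$$\sum\beta_j'\le\min\{D,\ eD/L\}\sum\beta_j .$$

**Proof.** Number the terms in decreasing order. Given $0=x_0<x_1\le\dots\le x_{k-1}$ with $x_{k-1}\ge N$, replace all terms whose indices lie in $(x_{i-1},x_i]$ by the largest of them. If exactly $p\ge1$ old terms exceed a number $y$, then at most

$$x(p)=\min\{x_i:x_i\ge p\}$$

new terms exceed $y$. After integration over $y$, it suffices to bound $x(p)/p$.

The choice $x_i=D^i$ for $i\ge1$ gives $x(p)/p\le D$.

Next choose $x_i=e^{-\theta}(eD)^i$ for $i\ge1$, with $\theta$ uniform on $(0,L)$. Since $L\le k-1$, we have $x_{k-1}\ge N$. The number $\log(x(p)/p)$ is the residue of $-\theta-\log p$ modulo $1+\log D$. Since $L\le1+\log D$,

$$E_\theta[x(p)/p]\le\frac1L\int_0^{1+\log D}e^y\,dy\le\frac{eD}L .$$

Hence some $\theta$ gives the second bound. $\square$

## 4. Main Results

### 4.1. Short Chains

**Theorem 4.** *For every $f$ and every $k\ge2$,*

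$$\lambda^{(k)}(f)\le\min\{D,\ eD/L\}\,\lambda(f).$$

*Moreover, $\lambda^{(d)}(f)=\lambda(f)$.*

**Proof.** Fix a zero $w^*$. Theorem 1 gives a chart $\mu(s,u)$ with $\lambda_{w^*}(f)=(h+1)/a$, where $a=\operatorname{ord}_s(f\circ\mu)$ and $h=\operatorname{ord}_s\det\mu'$. We may move to a general point of $\{s=0\}$, so that the image of this hyperplane is locally a submanifold $Y$.

Suppose first that $Y=\{w_1=0\}$ in local coordinates. At a general point of $Y$, the function $f$ is $w_1^q$ times a unit. With $\alpha=\operatorname{ord}_s(w_1\circ\mu)$, we have $a=\alpha q$ and $h\ge\alpha-1$. The weights $(1,0,\dots,0)$ then give the candidate $1/q\le(h+1)/a$.

Otherwise, choose local coordinates such that $w_1$ and $w_2$ vanish on $Y$. Move again to a general point, multiply $s$ by a unit, and change the sign of $w_1$ if necessary. We obtain

$$\mu=(s^\alpha,\ s\Psi_1,\ \Psi_2,\dots,\Psi_N).$$

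This is $(s,\Psi)$ followed by the rational blow-up with weights $(\alpha,1,0,\dots,0)$. By Theorem 2, we may assume that $\Psi$ is triangular of some type $\beta$ at the origin, up to a permutation of its components. Then $h+1=\alpha+1+\sum\beta_j$.

Take $\beta'$ from Lemma 2, and substitute $s^{\beta_j'-\beta_j}u_j$ for each $u_j$. This makes $\Psi$ triangular of type $\beta'$, while $f\circ\mu$ remains divisible by $s^a$. Theorem 3 gives a chain $\pi$ of length at most $k$ with

$$c(\pi)\le\frac{\alpha+1+\sum\beta_j'}{a}\le\min\{D,\ eD/L\}\,\lambda_{w^*}(f),$$

because both factors in the minimum are at least one. For $k=d$, take $\beta'=\beta$. Taking the infimum over $w^*$ proves both claims. $\square$

### 4.2. Nested Quadric Singularities

The square of a quadric is a known obstruction to computation by a single weighted blow-up ([14], Example 3.2). We iterate this obstruction on a sequence of scales, with fewer equations on each finer scale.

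Fix $m\ge1$ such that $R=N^{1/m}\ge16$. For $0\le j\le m$, set

$$N_j=\lfloor R^{m-j}\rfloor,\qquad b_j=12\lfloor R^j\rfloor .$$

Thus $N_0=N$, $N_m=1$, $b_0=12$ and $b_m=12N$. Since $\lfloor R^j\rfloor\ge\frac{15}{16}R^j$, we have

$$N_j\ge15N_{j+1},\quad b_{j+1}\ge15b_j,\quad \tfrac78b_m\le N_jb_j\le b_m,\quad N_jb_{j+1}\ge\tfrac78Rb_m .\tag{2}$$

For $j<m$, let $C_j$ be the $N_{j+1}\times N_j$ Vandermonde matrix with $(p,q)$ entry $q^{p-1}$, and set

$$\Phi_j(y)=C_j\,(y_1^2,\dots,y_{N_j}^2)^{\mathsf T}.$$

The first component of $\Phi_j$ is $\sum y_q^2$. Choose a vector $\omega_j$ with positive entries such that $\gamma_j=C_j\omega_j$ is not in the span of fewer than $N_{j+1}$ columns of $C_j$. A general positive vector has this property.

**Definition 5.** In the variables $w=(t,x_1,\dots,x_N)$, with $x_0=t^2$, define vectors $F_j$ of $N_j$ polynomials by

$$F_0=(x_i^2-t\,x_{i-1})_{1\le i\le N},\qquad F_{j+1}=\Phi_j(F_j)-t^{2b_j}\gamma_j .$$

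The *nested quadric singularity* of depth $m$ is

$$f_m=F_m^2+t^{2b_m}.$$

The origin is the only real zero of $f_m$. Moreover, $f_m/2$ is the Kullback function of the bivariate normal model with mean $(F_m(w),t^{b_m})$ and identity covariance, when the true mean is zero.

**Theorem 5.** *Let $R=N^{1/m}\ge16$ and $2\le k\le m+1$. Then*

$$\lambda(f_m)\le\frac{m+1}2,\qquad \lambda^{(k)}_{\rm mon}(f_m)\ge\frac{(m-k+2)R}{140}.$$

We prove this theorem in Appendix A.

**Example 1.** For $m=1$ and $N\ge16$, we may take

$$f_1=\Bigl(\sum_{i=1}^N(x_i^2-t\,x_{i-1})^2-t^{24}\Bigr)^2+t^{24N}.$$

Its learning coefficient is at most $1$. Every bound obtained from two monomial maps, in any analytic coordinates, is at least $N/140$.

### 4.3. Worst-Case Efficiency

**Theorem 6.** *For all $d\ge2$ and $k\ge2$, with $D,L$ as in (1),*

$$\frac1{400}\,\frac DL\le\rho_k(d)\le\min\Bigl\{D,\ e\,\frac DL\Bigr\}.$$

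*The same bounds hold if $\rho_k(d)$ is defined with monomial chains.*

**Proof.** The upper bound follows from Theorem 4 and Lemma 1. For the lower bound, set $l=k-1$, $r=\lceil l/L\rceil-1$, $m=l+r$ and $R=N^{1/m}$.

If $L=l$, then $r=0$ and $R=D$. Otherwise, $r/l<1/(1+\log D)$, so $R\ge D^{1-r/l}\ge D/e$. In both cases,

$$\frac{m-k+2}{m+1}=\frac{r+1}{l+r+1}\ge\frac1{L+1}\ge\frac1{2L},$$

and therefore

$$\frac{(m-k+2)R}{70(m+1)}\ge\frac D{140\,eL}\ge\frac D{400L}.$$

If $R\ge16$, the left side is at most $\lambda^{(k)}_{\rm mon}(f_m)/\lambda(f_m)$ by Theorem 5. If $R<16$, the left side is less than one, and Lemma 1 suffices. $\square$

**Corollary 1.** *Let $d\ge3$ and $\Gamma>1$. The least $k\ge2$ with $\rho_k(d)\le\Gamma$ satisfies*

$$\frac{\log(d-1)}{2\log(800\,\Gamma)}\le k-1\le\Bigl\lceil\frac{\log(d-1)}{\log\Gamma}\Bigr\rceil .$$

**Proof.** The upper bound follows from $\rho_k(d)\le D$. Since $L\le1+\log D\le2\sqrt D$, we also have $\rho_k(d)\ge\sqrt D/800$, which gives the lower bound. $\square$

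## 5. Conclusions

Theorem 6 gives the worst-case efficiency of $k\ge2$ rational blow-ups in every dimension, up to absolute constants. Replacing each blow-up by the whole toric modification of a Newton diagram improves this worst case by at most a constant factor.

For Vandermonde matrix-type singularities with fixed input and output dimensions, $d$ is proportional to the number $H$ of hidden units. Theorem 4 therefore shows that some branch of length $O(\log H)$ gives the learning coefficient within any fixed factor greater than one.

Two questions remain open here. The first is how to find a good branch without knowing a resolution. The second is the length needed for the exact value, which our results place between a constant multiple of $\log d$ and $d$.

## Appendix A

We prove Theorem 5. Write $f=f_m$.

### A.1. The Upper Bound for $\lambda(f)$

Let $t>0$ be small. Constants in this subsection are independent of $t$. Set

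$$\Omega_m=[-t^{b_m},t^{b_m}],\qquad \Omega_j=\{y\in\mathbb R^{N_j}:\Phi_j(y)-t^{2b_j}\gamma_j\in\Omega_{j+1}\}.$$

By homogeneity, $\Omega_j=t^{b_j}\Phi_j^{-1}(\gamma_j+t^{-2b_j}\Omega_{j+1})$.

The map $\Phi_j$ is proper. It is a submersion at the componentwise square root of $\omega_j$, where its value is $\gamma_j$. Since $b_{j+1}>2b_j$, downward induction shows that $\Omega_j$ lies in a ball of radius $O(t^{b_j})$ about the origin, and that

$$\operatorname{vol}\Omega_j\gtrsim t^{N_jb_j-2N_{j+1}b_j}\operatorname{vol}\Omega_{j+1}\ge t^{b_m}\operatorname{vol}\Omega_{j+1}.$$

Hence $\operatorname{vol}\Omega_0\gtrsim t^{(m+1)b_m}$.

For $y\in\Omega_0$, the equation $F_0=y$ has the solution $x_i=(tx_{i-1}+y_i)^{1/2}\sim t^{1+2^{-i}}$. At this solution, $\det(\partial F_0/\partial x)=\prod2x_i\le t$. These solutions therefore fill a set of volume $\gtrsim t^{(m+1)b_m-1}$, on which $f\le2t^{2b_m}$. It follows that, on every neighborhood of the origin,

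$$\int f^{-(m+1)/2}\,dw\gtrsim\int_0^\varepsilon\frac{dt}t=\infty .$$

Thus $\lambda(f)\le(m+1)/2$.

### A.2. The Lattices of a Chain

Fix a monomial chain $\pi$ of length $k$ with $c(\pi)<\infty$. We attach a lattice of vector fields to each stage of the chain. We then show that each scale $b_j$ either uses up one stage or makes a large contribution to the order of the Jacobian.

All functions are pulled back to the source of $\pi$. Let $\mathbb K$ be the field of real meromorphic germs in $(s,u)$ at the base point. Since $f$ vanishes on $\{s=0\}$, this hyperplane is mapped to the origin. We normalize the valuation by

$$v(G)=\operatorname{ord}_sG/\operatorname{ord}_st .$$

Let $\mathcal O$ be its valuation ring and $\kappa$ its residue field, which is the field of real meromorphic germs in $u$. For a vector, $v$ denotes the minimum over the components, and $o(1)$ denotes a vector with $v>0$. A sum of nonzero squares in $\kappa$ is nonzero, so $v(\sum G_p^2)=2\min v(G_p)$.

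Set

$$\tau_j=v(F_j),\qquad B=\min\{\tau_m,b_m\},\qquad A=v(s\det\pi').$$

Then $c(\pi)=A/(2B)$, and we must prove that

$$A/B\ge(m-k+2)R/70.\tag{A1}$$

A *vector field* will mean a $\mathbb K$-linear combination of $\partial_s,\partial_{u_1},\dots,\partial_{u_N}$. For $0\le i<k$, let $z^{(i)}_1,\dots,z^{(i)}_d$ be the components of $g_{i+1}\circ\phi_{i+1}\circ\dots\circ g_k$. The original coordinates $w$ are analytic functions of $z^{(i)}$. Define

$$\Lambda_i=\bigoplus_p\mathcal O\,\frac{\partial}{\partial z_p^{(i)}}\quad(i<k),\qquad \Lambda_k=\mathcal O\,s\partial_s\oplus\bigoplus_p\mathcal O\,\partial_{u_p}.$$

The chain rule gives $\Lambda_0\supset\Lambda_1\supset\dots\supset\Lambda_k$. We also have

$$v(\eta G)\ge v(G)\qquad(\eta\in\Lambda_k,\ G\in\mathbb K).\tag{A2}$$

This is clear for power series, and extends to their quotients.

**Lemma A1.** *Let $i<k$. If $v(\xi z_p^{(i)})\ge v(z_p^{(i)})$ for all $p$, then $\xi\in\Lambda_{i+1}$.*

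**Proof.** The $z_p^{(i)}$ are monomials in the source coordinates $y_q$ of $g_{i+1}$, with an invertible matrix of exponents. Each $\xi y_q/y_q$ is therefore a rational linear combination of the $\xi z_p^{(i)}/z_p^{(i)}$, and lies in $\mathcal O$. If $i+1=k$, then $y=(s,u)$, and the claim follows. Otherwise, $z^{(i+1)}=\phi_{i+1}^{-1}(y)$ is analytic in $y$, so $\xi z^{(i+1)}\in\mathcal O^d$. $\square$

By the Smith normal form, $\Lambda_0$ has a basis $\delta_1,\dots,\delta_d$ such that $\epsilon_1\delta_1,\dots,\epsilon_d\delta_d$ is a basis of $\Lambda_k$, for some $\epsilon_p\in\mathcal O$. Taking determinants gives $A=\sum v(\epsilon_p)$. Let $P(T)$ be the number of indices $p$ with $v(\epsilon_p)>T$. For any finite sequence of positive numbers with $T_{j+1}\ge4T_j$, we have

$$A=\int_0^\infty P(T)\,dT\ge\frac34\sum_jT_jP(T_j).\tag{A3}$$

### A.3. Passing from One Scale to the Next

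Let $J\le m$ be the largest integer such that $\tau_j\ge b_j$ for all $j<J$. Set $c_j=b_j$ for $j<J$. In the *main case*, where $J=m$ and $\tau_m\ge4b_{m-1}$, also set $c_m=12\lfloor B/12\rfloor$. Whenever the terms are defined,

$$12\mid c_j,\qquad \tau_j\ge c_j,\qquad c_{j+1}\ge4c_j .$$

For $1\le i\le k$ and any $j$ for which $c_j$ is defined, consider the statement

$$S(i,j):\qquad \{\xi F_j:\xi\in\Lambda_i\}\supset t^{c_j/3}\mathcal O^{N_j}.$$

By (A2), **$S(k,j)$ is always false**.

We use Nakayama's lemma in the following form. If an $\mathcal O$-submodule of $\mathbb K^p$ contains vectors $t^r(y+o(1))$ for a set of $y\in\mathcal O^p$ whose residues span $\kappa^p$, then it contains $t^r\mathcal O^p$.

**Lemma A2.** *If $J\ge1$, then $S(1,0)$ holds.*

**Proof.** Since $v(x_i^2-tx_{i-1})\ge12$, induction gives $v(x_i)=1+2^{-i}$. The values of $t,x_1,\dots,x_N$ are thus distinct and lie in $[1,2)$. Terms of degree at least two have value at least $2$. Each $z_p^{(0)}$ is an analytic function of $w$ with nonzero differential at the origin, so $v(z_p^{(0)})<2$.

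Given $y\in\mathcal O^N$, define $\xi$ by

$$\xi t=0,\qquad \xi x_i=\frac{t^4y_i+t\,\xi x_{i-1}}{2x_i}.$$

Then $\xi F_0=t^4y$, and induction gives $v(\xi x_i)\ge2+2^{-i}$. Hence $v(\xi z_p^{(0)})\ge2$ for all $p$, and $\xi\in\Lambda_1$ by Lemma A1. $\square$

**Lemma A3.** *If $c_{j+1}$ is defined, then $S(i,j)$ implies $S(i,j+1)$.*

**Proof.** Set $y=t^{-b_j}F_j\in\mathcal O^{N_j}$. Since $\tau_{j+1}>2b_j$, its residue satisfies $\Phi_j(\bar y)=\gamma_j$. By the choice of $\gamma_j$, at least $N_{j+1}$ entries of $\bar y$ are nonzero. Any $N_{j+1}$ columns of $C_j$ are independent, so the Jacobian matrix $\Phi_j'(y)$ maps $\mathcal O^{N_j}$ onto $\mathcal O^{N_{j+1}}$.

For $\xi\in\Lambda_i$,

$$\xi F_{j+1}=t^{b_j}\Phi_j'(y)\,\xi F_j-2b_jt^{2b_j-1}(\xi t)\gamma_j .$$

The last term has value at least $2b_j-1>4b_j/3$. By $S(i,j)$ and Nakayama's lemma, the vectors $\xi F_{j+1}$ include all of $t^{4b_j/3}\mathcal O^{N_{j+1}}$. Since $4b_j\le c_{j+1}$, the claim follows. $\square$

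**Lemma A4.** *Assume $S(i,j)$, and let $T\ge0$ be an integer. There is a subspace $V\subset\mathbb K^{N_j}$ of codimension at most $P(T)$ such that, for every $y\in V\cap\mathcal O^{N_j}$, some $\eta\in\Lambda_k\cap t^T\Lambda_i$ satisfies*

$$\eta F_j=t^{T+c_j/3}y .$$

*In particular, $P(c_j/2)\ge N_j$.*

**Proof.** By lifting the standard basis, we obtain a $\mathbb K$-linear map $y\mapsto\xi(y)$ with $\xi(y)F_j=t^{c_j/3}y$ and $\xi(\mathcal O^{N_j})\subset\Lambda_i$. Let $W$ be the span of the $\delta_p$ with $v(\epsilon_p)\le T$. It has codimension $P(T)$, and $t^T(W\cap\Lambda_0)\subset\Lambda_k$. Take $V=\{y:\xi(y)\in W\}$ and $\eta=t^T\xi(y)$.

Now let $T=c_j/2$. If $V$ contained a vector $y$ with $v(y)=0$, then $v(\eta F_j)=5c_j/6<\tau_j$, contrary to (A2). Hence $V=0$. $\square$

The next lemma is the key step. It uses second derivatives to produce vector fields at the following stage of the chain.

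**Lemma A5.** *Suppose that $i<k$, that $c_{j+1}$ is defined, and that $P(c_{j+1}/12)\le N_j/3$. Then $S(i,j)$ implies $S(i+1,j+1)$.*

**Proof.** Set $T=c_{j+1}/12$ and $r=T+b_j/3$, so that $2r\le c_{j+1}/3$. Take $V$, $y$ and $\eta$ as in Lemma A4. Write $z=z^{(i)}$, and define

$$\zeta=\sum_p(\eta^2z_p)\frac{\partial}{\partial z_p}.$$

By (A2), $v(\eta^2z_p)\ge v(z_p)$. Hence $\zeta\in\Lambda_{i+1}$ by Lemma A1.

For a function $G$ that is analytic in $z$, the chain rule gives

$$\mathcal HG:=\eta^2G-\zeta G=\sum_{p,q}\frac{\partial^2G}{\partial z_p\partial z_q}(\eta z_p)(\eta z_q).$$

Since $\eta\in t^T\Lambda_i$, we have $v(\mathcal HG)\ge2T$. From the definition of $F_{j+1}$,

$$\mathcal HF_{j+1}=2\Phi_j(\eta F_j)+\Phi_j'(F_j)\,\mathcal HF_j-\mathcal H(t^{2b_j})\gamma_j .$$

The first term equals $2t^{2r}\Phi_j(y)$. The other two have values at least $b_j+2T$ and $2b_j-2+2T$, both of which exceed $2r$. Moreover, $v(\eta^2F_{j+1})\ge c_{j+1}>2r$ by (A2). Therefore

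$$\zeta F_{j+1}=-2t^{2r}\bigl(\Phi_j(y)+o(1)\bigr).\tag{A4}$$

The module $V\cap\mathcal O^{N_j}$ is a direct summand of $\mathcal O^{N_j}$. Its residues thus form a subspace $\bar V\subset\kappa^{N_j}$ of codimension at most $N_j/3$.

We claim that $\Phi_j(\bar V)$ spans $\kappa^{N_{j+1}}$. Otherwise, there is a nonzero polynomial $h$ over $\kappa$, of degree less than $N_{j+1}$, such that the form $\sum_qh(q)y_q^2$ vanishes on $\bar V$. This form has rank greater than $N_j-N_{j+1}>2N_j/3$. However, a quadratic form that vanishes on a subspace has rank at most twice the codimension of that subspace. This contradiction proves the claim.

By (A4) and Nakayama's lemma, $\{\xi F_{j+1}:\xi\in\Lambda_{i+1}\}$ contains $t^{2r}\mathcal O^{N_{j+1}}$. Since $2r\le c_{j+1}/3$, this gives $S(i+1,j+1)$. $\square$

### A.4. Proof of (A1)

**1. The main case.** Start from $S(1,0)$, and let $j$ run from $0$ to $m-1$. Apply Lemma A5 when $P(c_{j+1}/12)\le N_j/3$, and Lemma A3 otherwise. After $k-1$ applications of Lemma A5, we would reach a false statement $S(k,j)$. Hence at least $m-k+2$ indices $j$ satisfy

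$$P(c_{j+1}/12)>N_j/3 .$$

By (2), $N_jc_{j+1}\ge\frac78Rc_m$ for all $j<m$. Since $c_m\ge48$ and $B<c_m+12$, we have $c_m\ge\frac45B$. Inequality (A3), with $T_j=c_{j+1}/12$, now gives

$$A\ge\frac34\cdot\frac1{36}\cdot\frac78\cdot\frac45\,(m-k+2)RB\ge\frac{(m-k+2)RB}{70}.$$

In the remaining cases, we show that $A/B\ge mR/16$, which implies (A1). If $j<m$ and $\tau_j<b_j$, then $\tau_{j+1}=2\tau_j<b_{j+1}$, because the first component of $\Phi_j$ is a sum of squares. Consequently,

$$B=2^{m-J}\tau_J\qquad\text{if }J<m.\tag{A5}$$

**2. The case $J=0$.** Apply $s\partial_s,\partial_{u_1},\dots,\partial_{u_N}$ to $d$ functions $G_1,\dots,G_d$. By (A2), the determinant of the resulting matrix has value at least $\sum v(G_p)$.

For the functions $(t,x)$, this gives $A\ge\sum v(x_i)$. For $(t,F_0)$, whose Jacobian with respect to $(t,x)$ is $\prod2x_i$, it gives $A+\sum v(x_i)\ge N\tau_0$. Hence $2A\ge N\tau_0$. By (A5),

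$$A/B\ge\tfrac12(R/2)^m\ge mR/4 .$$

**3. The other cases with $J\ge1$.** Lemmas A2 and A3 give $S(1,j)$ for all $j<J$, so $P(b_j/2)\ge N_j$ by Lemma A4. From (A3) and (2),

$$A\ge\frac38\sum_{j<J}N_jb_j\ge\frac{Jb_m}4 .$$

If $J=m$, then $B<4b_{m-1}\le4b_m/R$, so $A/B\ge mR/16$. If $1\le J<m$, then (A5) gives $B\le(2/R)^{m-J}b_m$, so

$$\frac AB\ge\frac J4\Bigl(\frac R2\Bigr)^{m-J}\ge\frac{RJ(m-J)}8\ge\frac{mR}{16}.$$

This proves (A1), and hence Theorem 5. $\square$
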